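\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{mathtools}

\renewcommand{\vec}[1]{{\bf #1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\par\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Inter-Coder Agreement with Unequal Items and Coders:\\ Four Coders Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a coder either recognizes the true category of an item or guesses from an unknown distribution. Schuster proved that the probability $\beta$ of recognition is determined by the joint rating frequencies. His theorem requires that all items are equally hard and that all coders are equally skilled and guess in the same way.

We remove these assumptions. Recognition may depend arbitrarily on the item and the coder and may be correlated between coders, and each coder has an unknown positive guessing distribution. The number $\beta^2$ is then the probability that two coders both recognize an item, which is Moss's knowledge coefficient. We prove that four coders determine $\beta$ and all guessing distributions if there are at least three categories, two of which contain items whose recognition is uncertain. Three coders suffice if there are at least five categories, three of which contain such items. None of these numbers can be lowered.

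We also show that a least squares estimate from $N$ items has error $O(N^{-1/2})$, although every item has parameters of its own.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two coders may put an item into the same category because both know where it belongs, or by luck. The classical agreement coefficients \cite{Bennett1954,Cohen1960,Scott1955} separate these causes by a convention about how coders guess. A model of the rating process lets one ask whether the data make such a convention unnecessary.

In the model of Schuster \cite{Schuster2012}, a coder recognizes the true category with probability $\beta$ and otherwise draws a category from an unknown distribution $\vec p$. For uniform $\vec p$ this goes back to Perreault and Leigh \cite{Perreault1989}. The main result of \cite{Schuster2012}, its Theorem~1, says that $\beta$ is determined by the expected coincidence frequencies of three coders if at least two true categories occur, and by those of two coders if at least three occur. It assumes one value of $\beta$ for all items, categories and coders, and one $\vec p$ for all coders. Real collections contain easy and hard items, however, and then the formulae of that theorem can be far off. We give an example in Section~\ref{sec:model}.

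The closest later work is that of Moss \cite{Moss2023}. His guessing models allow skills and guessing distributions to vary, and he measures agreement by the \emph{knowledge coefficient}, the probability that two coders both know the true category. He shows that it equals various classical coefficients under additional assumptions on the guessing distributions or on the distribution of true categories. We take this notion of reliability from him and ask when it is determined without such assumptions.

General results on latent classes do not settle this question. If recognition depends only on the coder and the true category, as in \cite{Hovy2013}, one has a special case of the Dawid--Skene model \cite{Dawid1979}. Under rank conditions three coders identify that model \cite{Allman2009,Kruskal1977}; see \cite{Bonald2017,Ibrahim2019,Rozza2026} for results based on pairwise or triple agreement. These results need the ratings to be independent given the true category, which fails when items differ in difficulty. One may treat each type of item as a latent class, but a general mixture of $n$ types needs $2n-1$ ratings per item \cite{Vandermeulen2015}, and here $n$ may be as large as the number of items. Other work gives difficulty a parametric form \cite{Whitehill2009,Wullschleger2026}, or leaves the dependence between raters unrestricted and obtains only bounds \cite{Chen2026}.

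We keep the mechanism of recognizing or guessing and impose no structure on who recognizes which item. Let $m$ be the number of categories and $m^*$ the number of \emph{active} ones. The definition is in Section~\ref{sec:model}; for independent coders, a category is active as soon as it contains one item that each coder recognizes with probability strictly between $0$ and $1$. Theorem~\ref{thm:main} gives the least number of coders that guarantees identification of the reliability:
\begin{center}
\begin{tabular}{l|ccc}
 & $m=2$ & $m=3,4$ & $m\ge5$\\ \hline
$m^*\le1$ & $\infty$ & $\infty$ & $\infty$\\
$m^*=2$ & $\infty$ & $4$ & $4$\\
$m^*\ge3$ & -- & $4$ & $3$
\end{tabular}
\end{center}
The positive statements hold for every model with the given $m$ and $m^*$, with no exceptional set of parameters. Within his smaller model Schuster needs fewer coders and can treat $m=2$. The table shows that this cannot be retained in the larger one.

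The proof for four coders evaluates a single statistic in two competing models and compares signs. In Section~\ref{sec:errors} the same identity yields an error bound for estimation from finitely many items.

\section{The Model}
\label{sec:model}

Write $\N_n=\{1,\dots,n\}$. There are $N$ items, $R\ge2$ coders and a set $C$ of $m\ge2$ categories. Item $k$ has the unknown true category $\gamma(k)$. The point mass at $c$ is denoted by $\delta_c$.

Let $S_k\subseteq\N_R$ be the random set of coders who recognize item $k$. Its distribution is arbitrary and may change with $k$. Coder $i$ has a guessing distribution $\vec p_i=(p_{i,c})_{c\in C}$ with all $p_{i,c}>0$. Let $Y_{i,k}$ have distribution $\vec p_i$, and let all the $S_k$ and $Y_{i,k}$ be independent. The ratings are
\begin{equation}
X_{i,k}=\begin{cases}\gamma(k)&\text{if }i\in S_k,\\ Y_{i,k}&\text{if }i\notin S_k.\end{cases}
\end{equation}
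We speak of \emph{independent coders} if for each $k$ the events $i\in S_k$ are independent, and then write $\beta_{i,k}$ for their probabilities. Schuster's model has independent coders with $\beta_{i,k}=\beta$ and $\vec p_i=\vec p$.

Put
\[
\mu(S,c)=\frac1N\sum_{k:\,\gamma(k)=c}\Prob(S_k=S).
\]
We abbreviate $\mu(\{i,j\},c)$ to $\mu(ij,c)$, similarly for other sets, and write $\mu(\emptyset)=\sum_c\mu(\emptyset,c)$. The expected relative frequency of the rating pattern $x\in C^R$ is
\begin{equation}\label{eq:e}
e(x)=\sum_{S\subseteq\N_R}\sum_{c\in C}\mu(S,c)\prod_{i\in S}\delta_c(x_i)\prod_{i\notin S}p_{i,x_i}.
\end{equation}
A \emph{model} is a pair $(\mu,\vec p)$, where $\mu$ is any probability distribution on the pairs $(S,c)$ and $\vec p=(\vec p_1,\dots,\vec p_R)$ is as above. This also covers items sampled from an infinite population. Two models are \emph{equivalent} if they have the same $e$.

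We define the \emph{reliability parameter} $\beta\ge0$ by
\begin{equation}\label{eq:beta}
\beta^2=\binom R2^{-1}\sum_{i<j}\ \sum_{S\supseteq\{i,j\}}\sum_{c\in C}\mu(S,c).
\end{equation}
For independent coders $\beta^2$ is the average of $\beta_{i,k}\beta_{j,k}$ over items and pairs of coders, which is the knowledge coefficient of \cite{Moss2023}. In Schuster's model \eqref{eq:beta} returns his $\beta$. The set of \emph{active} categories is
\[
C^*=\{c\in C:\ \mu(\N_R\setminus\{i\},c)>0\text{ for all }i\in\N_R\},\qquad m^*=\#C^*.
\]
In Schuster's model with $0<\beta<1$, the active categories are those that occur as true categories. The condition $m^*\ge2$ is then exactly the hypothesis of his theorem.

Three aspects of these definitions deserve comment.

First, unequal difficulty matters. Take three categories, uniform guessing and independent coders with $\beta_{i,k}=\beta_k$. Let the categories be equally frequent and have the same distribution of the $\beta_k$. The probability that item $k$ receives a given rating then has mean $\frac13$ over the items, variance $\frac29\overline{\beta_k^2}$ and third central moment $\frac2{27}\overline{\beta_k^3}$, where bars denote averages. The triple coincidence formula in \cite[Theorem~1]{Schuster2012} therefore returns $\overline{\beta_k^3}/\overline{\beta_k^2}$. If a tenth of the items have $\beta_k=0.9$ and the others are never recognized, it reports a reliability of $0.9$, whereas \eqref{eq:beta} gives $\beta\approx0.28$.

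Second, the restrictions on guessing cannot simply be omitted. If $\vec p_i$ could depend on the item, all ratings by independent coders could be explained as guesses, as observed in \cite{Schuster2012}. If $\vec p_i=\delta_c$ were allowed, recognition of items of category $c$ by coder $i$ would leave no trace.

Third, every $\mu$ with rational entries is realized by finitely many items with deterministic sets $S_k$, hence by independent coders. All our counterexamples can be taken rational. They therefore do not rely on dependence between coders or on infinite populations.

\section{Inter-Coder Agreement}
\label{sec:agreement}

Let $(S,T)$ have distribution $\mu$ and let $X=(X_1,\dots,X_R)$ be the ratings of an item with true category $T$ recognized by the coders in $S$. Then $X$ has distribution $e$. We write $\E$ for expectation in this model, and use primes for the quantities of a second model.

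We begin with two situations in which no number of coders helps. The first is a variant of \cite[Proposition~1]{Schuster2012}.

\begin{proposition}\label{prop:never}
Let $R\ge2$.
\begin{enumerate}
\item A model with independent coders, $\beta_{i,k}=\beta_k$, $m^*\le1$ and $\beta<1$ is equivalent to a model with $\beta'>\beta$.
\item There are equivalent models with $m=m^*=2$ and $\beta\ne\beta'$.
\end{enumerate}
\end{proposition}

\begin{Proof}
In part~1 we have $C^*=\{\gamma(k):0<\beta_k<1\}$. Choose $c$ with $C^*\subseteq\{c\}$. Assigning the true category $c$ to all items with $\beta_k=0$ changes neither $e$ nor $\beta$. Now every item with $\beta_k<1$ has category $c$. For small $\varepsilon>0$ put
\[
\vec p_i'=\frac{\vec p_i-\varepsilon\delta_c}{1-\varepsilon},\qquad \beta_k'=\beta_k+\varepsilon(1-\beta_k).
\]
This preserves the distribution of each $X_{i,k}$ and increases $\beta$.

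For part~2 take two items, one in each category, and identical independent coders. Let the recognition probabilities of the two items be $(\frac12,\frac12)$ in the first model and $(\frac58,\frac14)$ in the second. Let the guessing distributions be $(\frac12,\frac12)$ and $(\frac13,\frac23)$, respectively. In both models each rating is wrong with probability $\frac14$, but $\beta^2=\frac14$ and $\beta'^2=\frac{29}{128}$.
\end{Proof}

For distinct categories $a,b$ define the contrast
\[
D_i^{ab}=\frac{\delta_a(X_i)}{p_{i,a}}-\frac{\delta_b(X_i)}{p_{i,b}}.
\]
It has mean zero when coder $i$ guesses. Since the ratings are independent given $(S,T)$, we have the following rule.
\begin{itemize}
\item[$(\star)$] Let $i\ne j$, and let $f,g:C\to\R$ have mean zero under $\vec p_i$ and $\vec p_j$, respectively. The product of $f(X_i)g(X_j)$ with any function of the other ratings has conditional mean zero given $(S,T)$, unless $i,j\in S$ and $f(T)g(T)\ne0$.
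\end{itemize}
This settles the case of known guessing distributions.

\begin{proposition}\label{prop:known}
Let $m\ge3$.
\begin{enumerate}
\item For $J\subseteq\N_R$ with $\#J\ge2$, $j\in J$ and distinct $a,b,c\in C$,
\begin{equation}\label{eq:inversion}
\sum_{S\supseteq J}\mu(S,a)=\Bigl(\prod_{i\in J}p_{i,a}\Bigr)\,\E\Bigl(D_j^{ab}\prod_{i\in J\setminus\{j\}}D_i^{ac}\Bigr).
\end{equation}
\item The models $(\mu,\vec p)$ and $(\mu',\vec p)$ are equivalent if and only if $\mu'(S,c)=\mu(S,c)$ whenever $\#S\ge2$ and there are $\theta_1,\dots,\theta_R\in\R$ with
\begin{equation}\label{eq:shift}
\mu'(\{i\},c)=\mu(\{i\},c)+\theta_ip_{i,c}\ \text{ for all }i,c,\qquad \mu'(\emptyset)=\mu(\emptyset)-\sum_i\theta_i.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{Proof}
By $(\star)$ the product of contrasts in \eqref{eq:inversion} has conditional mean zero unless $S\supseteq J$ and $T=a$. In that case it equals $\prod_{i\in J}p_{i,a}^{-1}$. This proves part~1.

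If the models are equivalent, \eqref{eq:inversion} and downward induction on $\#S$ give $\mu'(S,c)=\mu(S,c)$ for $\#S\ge2$. Whenever these equalities hold, \eqref{eq:e} gives
\[
\frac{e'(x)-e(x)}{\prod_ip_{i,x_i}}=\mu'(\emptyset)-\mu(\emptyset)+\sum_i\frac{\mu'(\{i\},x_i)-\mu(\{i\},x_i)}{p_{i,x_i}}.
\]
The $i$th summand depends only on $x_i$. So the right side vanishes identically if and only if \eqref{eq:shift} holds.
\end{Proof}

It remains to determine $\vec p$. Given two models, put
\[
r_{i,c}=\frac{p'_{i,c}}{p_{i,c}},\qquad \widetilde D_i^{ab}=\frac{\delta_a(X_i)}{p'_{i,a}}-\frac{\delta_b(X_i)}{p'_{i,b}}.
\]
Then $D_i^{ab}$ has mean $r_{i,a}-r_{i,b}$ under $\vec p_i'$, and $\widetilde D_i^{ab}$ has mean $r_{i,a}^{-1}-r_{i,b}^{-1}$ under $\vec p_i$. We multiply contrasts taken from both models.

\begin{proposition}\label{prop:identities}
Let $(\mu,\vec p)$ and $(\mu',\vec p')$ be any two models.
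\begin{enumerate}
\item Let $R=4$, $\{i,j,s,t\}=\N_4$, and let $a,b,c\in C$ be distinct. For $F=D_i^{ac}D_j^{ab}\widetilde D_s^{bc}\widetilde D_t^{ba}$ we have
\begin{equation}\label{eq:F}
\E F=\frac{r_{s,b}-r_{s,c}}{r_{s,b}\,r_{s,c}}\,A,\qquad \E'F=(r_{i,c}-r_{i,a})\,A',
\end{equation}
where
\begin{align}
A&=\frac1{p_{i,a}\,p_{j,a}}\left(\frac{\mu(ijt,a)}{p'_{t,a}}+\mu(ij,a)\,\frac{r_{t,b}-r_{t,a}}{r_{t,a}\,r_{t,b}}\right),\label{eq:A}\\
A'&=\frac1{p'_{s,b}\,p'_{t,b}}\left(\frac{\mu'(jst,b)}{p_{j,b}}+\mu'(st,b)\,(r_{j,b}-r_{j,a})\right).\label{eq:Aprime}
\end{align}
\item Let $R=3$ and let $a,b,x,y,z\in C$ be distinct. Let $\psi:C\to\R$ vanish outside $\{a,b,z\}$ and have mean zero under both $\vec p_2$ and $\vec p_2'$. For $G=\widetilde D_1^{xy}\,\psi(X_2)\,D_3^{ax}$ we have
\begin{equation}\label{eq:G}
\E G=\bigl(r_{1,x}^{-1}-r_{1,y}^{-1}\bigr)\frac{\psi(a)\,\mu(23,a)}{p_{3,a}},\qquad \E'G=0.
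\end{equation}
\end{enumerate}
\end{proposition}

\begin{Proof}
Consider $F$ in the first model. By $(\star)$ only the event $i,j\in S$, $T=a$ contributes, and on it the first two factors have product $1/(p_{i,a}p_{j,a})$. The third factor is zero if $s\in S$, and has mean $r_{s,b}^{-1}-r_{s,c}^{-1}$ otherwise. The fourth is $-1/p'_{t,a}$ if $t\in S$, and has mean $r_{t,b}^{-1}-r_{t,a}^{-1}$ otherwise. Summing over $S=\{i,j,t\}$ and $S=\{i,j\}$ gives $\E F$.

In the second model apply $(\star)$ to the last two factors. Only $s,t\in S$, $T=b$ contributes, and there their product is $1/(p'_{s,b}p'_{t,b})$. The first factor is zero if $i\in S$, and has mean $r_{i,a}-r_{i,c}$ otherwise. The second is $-1/p_{j,b}$ if $j\in S$, and has mean $r_{j,a}-r_{j,b}$ otherwise. This gives $\E'F$.

For $G$ in the first model, $(\star)$ applied to the last two factors leaves only $2,3\in S$, $T=a$. The first factor is then zero if $1\in S$, and has mean $r_{1,x}^{-1}-r_{1,y}^{-1}$ otherwise. In the second model $(\star)$ applies to the first two factors. They are supported on disjoint sets of categories, so $\E'G=0$.
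\end{Proof}

We can now prove the main result. Its hypotheses concern the first model only.

\begin{theorem}\label{thm:main}
Consider the conditions
\[
\text{\rm(I)}\quad R\ge4,\ m\ge3,\ m^*\ge2,\qquad\qquad\text{\rm(II)}\quad R\ge3,\ m\ge5,\ m^*\ge3.
\]
Let $(\mu,\vec p)$ satisfy {\rm(I)} or {\rm(II)}, and let $(\mu',\vec p')$ be any equivalent model. Then:
\begin{enumerate}
\item $\vec p_i'=\vec p_i$ for every coder $i$.
\item $\mu'(S,c)=\mu(S,c)$ for all $c$ and all $S$ with $\#S\ge2$, and the remaining entries are related by \eqref{eq:shift}. In particular $\beta'=\beta$, and
\begin{equation}\label{eq:formula}
\beta^2=\binom R2^{-1}\sum_{i<j}\sum_{a\in C}p_{i,a}\,p_{j,a}\,\E\bigl(D_i^{ac}D_j^{ab}\bigr),
\end{equation}
where in each term $b,c$ are any two distinct categories other than $a$.
\end{enumerate}
The conditions are sharp:
\begin{enumerate}
\setcounter{enumi}{2}
\item If $R\ge2$, $m\ge2$ and $0\le m^*\le m$ satisfy neither {\rm(I)} nor {\rm(II)}, then some model with these values is equivalent to a model with a different reliability parameter.
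\end{enumerate}
\end{theorem}

\begin{Proof}
Part~2 follows from part~1 and Proposition~\ref{prop:known}. Part~3 follows from Proposition~\ref{prop:never} if $m^*\le1$ or $m=2$, and from Proposition~\ref{prop:sharp} below in all other cases.

We prove part~1. Restricting a model to a subset $J$ of the coders replaces $S$ by $S\cap J$, and active categories remain active. We may therefore assume $R=4$ under (I) and $R=3$ under (II). Since $\vec p_i$ and $\vec p_i'$ both sum to one, it suffices to show that $r_{i,c}$ does not depend on $c$.

\medskip\noindent\emph{Condition} (II). Fix three active categories and a fourth category $y$. Given $x\ne y$, choose two of the three, $a$ and $b$, different from $x$, and choose $z\notin\{a,b,x,y\}$. Two homogeneous linear equations in three unknowns have a nonzero solution, so there is $\psi\ne0$ as in Proposition~\ref{prop:identities}. Since $p_{2,z}>0$, the values $\psi(a)$ and $\psi(b)$ are not both zero. After scaling, and exchanging $a$ and $b$ if necessary,
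\begin{equation}\label{eq:psi}
\psi(a)=1\ge|\psi(b)|.
\end{equation}
Now $\E G=\E'G$ and $\mu(23,a)>0$, so \eqref{eq:G} gives $r_{1,x}=r_{1,y}$. The other two coders are treated in the same way.

\medskip\noindent\emph{Condition} (I). By \eqref{eq:F}, every ordered triple $(a,b,c)$ of distinct categories and every ordering $(i,j,s,t)$ of the coders satisfy
\begin{equation}\label{eq:key}
\frac{r_{s,b}-r_{s,c}}{r_{s,b}\,r_{s,c}}\,A=(r_{i,c}-r_{i,a})\,A'.
\end{equation}
If $r_{t,a}\le r_{t,b}$, then $A\ge0$ by \eqref{eq:A}, and $A>0$ if in addition $a$ is active. If $r_{j,a}\le r_{j,b}$, then $A'\ge0$ by \eqref{eq:Aprime}.

For real numbers write $x\preceq y$ if $x=0$ or $xy>0$. We shall use the following fact about $w\in\R^4$:
\begin{equation}\label{eq:odd}
w_s\preceq-w_i\ \text{ for all }s\ne i\quad\Longrightarrow\quad w=0.
\end{equation}
Indeed, if one entry were nonzero, two others would both have the opposite sign, and that pair would violate the assumption.

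From now on fix distinct active categories $a,b$ and any third category $c$. Put
\[
u_i=r_{i,a}-r_{i,c},\qquad v_i=r_{i,b}-r_{i,c}.
\]
We must show $u=v=0$. Exchanging $a$ and $b$ exchanges $u$ and $v$; this is what ``by symmetry'' means below. Apply \eqref{eq:key} to the triples $(a,b,c)$, $(b,a,c)$, $(a,c,b)$ and $(b,c,a)$, each of which begins with an active category. For every ordering $(i,j,s,t)$ we obtain
\begin{align}
u_j\le v_j,\ u_t\le v_t&\quad\Longrightarrow\quad v_s\preceq-u_i,\tag{R1}\\
v_j\le u_j,\ v_t\le u_t&\quad\Longrightarrow\quad u_s\preceq-v_i,\tag{R2}\\
u_j\le0,\ u_t\le0&\quad\Longrightarrow\quad v_s\preceq u_i-v_i,\tag{R3}\\
v_j\le0,\ v_t\le0&\quad\Longrightarrow\quad u_s\preceq v_i-u_i.\tag{R4}
\end{align}
Let $H=\{i:u_i\le v_i\}$ and $L=\{i:v_i\le u_i\}$, so that $H\cup L=\N_4$. The right side of \eqref{eq:key} does not change when $s$ and $t$ are exchanged, hence neither does the left side. For the triple $(a,b,c)$ this gives
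\begin{align}
t\in H,\ v_t=0&\quad\Longrightarrow\quad v=0,\tag{R5}\\
s,t\in H&\quad\Longrightarrow\quad\operatorname{sign}v_s=\operatorname{sign}v_t.\tag{R6}
\end{align}

\emph{Step 1: a coder with $\max(u_t,v_t)=0$ forces $u=v=0$.}
By symmetry let $u_t\le v_t=0$. Then $v=0$ by (R5). Now (R4) gives $u_s\preceq-u_i$ for all $s\ne i$, and $u=0$ by \eqref{eq:odd}.

It therefore suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:notie}
\max(u_t,v_t)\ne0\quad\text{for all }t.
\end{equation}

\emph{Step 2: if $\#H\ge2$, then $v>0$ on $H$.}
Otherwise $v<0$ on $H$, by (R6) and \eqref{eq:notie}. Choose distinct $j,t\in H$. Both satisfy $u\le v<0$, so (R1), (R3) and (R4) apply to the other two coders $i,s$ in either order.

Suppose $v_s\ne0$ and let $\sigma$ be its sign. By (R1) and (R3), both $-u_i$ and $u_i-v_i$ have sign $\sigma$. Adding them shows that $v_i$ has sign $-\sigma$. By (R1) with $i$ and $s$ exchanged, $u_s$ has sign $\sigma$. By (R4), so does $v_i-u_i$. This contradicts the sign of $u_i-v_i$.

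Thus $v_s=0$, and likewise $v_i=0$. Then \eqref{eq:notie} gives $u_s,u_i>0$, which contradicts (R4). This proves Step~2. By symmetry, $\#L\ge2$ implies $u>0$ on $L$.

\smallskip
\emph{Step 3: the case $\#H\ge2$ and $\#L\ge2$.}
Each of $H\setminus L$ and $L\setminus H$ has at most two elements, so we can number the coders with $1,2\in L$ and $3,4\in H$. Step~2 gives $u_1,u_2,v_3,v_4>0$. Then (R1) gives $v_1,v_2\le0$, and (R2) gives $u_3,u_4\le0$. Consequently (R3) applies with $\{j,t\}=\{3,4\}$ and gives $v_1,v_2\ge0$. Similarly (R4) applies with $\{j,t\}=\{1,2\}$ and gives $u_3,u_4\ge0$. Hence
\[
v_1=v_2=u_3=u_4=0.
\]
For the triple $(a,c,b)$, equation \eqref{eq:key} reads
\begin{equation}\label{eq:step3}
\frac{v_s\,A}{r_{s,b}\,r_{s,c}}=\frac{u_i-v_i}{p'_{s,c}\,p'_{t,c}}\left(\frac{\mu'(jst,c)}{p_{j,c}}-u_j\,\mu'(st,c)\right),
\end{equation}
where $A>0$ if $u_t\le0$. Take $(i,j,s,t)=(1,2,3,4)$. The left side is positive, and $u_1-v_1>0$ and $u_2>0$, so $\mu'(234,c)>0$. Now take $(i,j,s,t)=(1,3,2,4)$. Since $v_2=u_3=0$, equation \eqref{eq:step3} gives $\mu'(234,c)=0$, a contradiction.

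\smallskip
\emph{Step 4: the remaining case.}
By symmetry $\#L\le1$. Then $\#H\ge3$, and $v>0$ on $H$ by Step~2. If $H=\N_4$, then (R1) gives $u_i<0$ for all $i$. Then (R3) gives $u_i-v_i>0$, which is impossible on $H$.

So we may assume $H=\{1,2,3\}$ and $v_4<u_4$. Apply (R1) with $\{j,t\}=\{2,3\}$. From $v_1>0$ we get $u_4<0$. Hence $v_4<0$, and (R1) in the other order gives $u_1>0$.

Fix $(i,j,s,t)=(1,2,4,3)$. For the triple $(a,b,c)$ the left side of \eqref{eq:key} is nonzero, because $v_4\ne0$ and $3\in H$. So $A'\ne0$, and at least one of $\mu'(234,b)$ and $\mu'(34,b)$ is positive. For the triple $(c,b,a)$, equation \eqref{eq:key} reads
\[
\frac{(v_4-u_4)\,A}{r_{4,a}\,r_{4,b}}=\frac{u_1}{p'_{3,b}\,p'_{4,b}}\left(\frac{\mu'(234,b)}{p_{2,b}}+v_2\,\mu'(34,b)\right).
\]
Here $A\ge0$ because $r_{3,c}<r_{3,b}$, whether or not $c$ is active. So the left side is at most zero. The right side is positive because $u_1,v_2>0$. This contradiction completes the proof.
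\end{Proof}

The proof determines $\vec p$ and $\beta$ from the coincidence frequencies of four coders at a time under (I), and of three at a time under (II). It can thus be applied separately to each panel of a larger study.

For independent coders with $\beta_{i,k}=\beta_k$, the criterion is exact for each individual model. If $R\ge4$, $m\ge3$ and $\beta<1$, then $\beta$ is determined if and only if the items with $0<\beta_k<1$ include two with different true categories. This is Theorem~\ref{thm:main} combined with Proposition~\ref{prop:never}.

The theorem also explains why \eqref{eq:beta} is the appropriate extension of Schuster's parameter. One might prefer the mean recognition rate $\Prob(i\in S)$, but \eqref{eq:shift} changes this rate by $\theta_i$. The admissible shifts are those with $\theta_j\ge-\min_c\mu(\{j\},c)/p_{j,c}$ for all $j$ and $\sum_j\theta_j\le\mu(\emptyset)$. Under (I) or (II), the rates compatible with $e$ therefore fill an interval of length exactly
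\[
\mu(\emptyset)+\sum_{j=1}^R\min_{c\in C}\frac{\mu(\{j\},c)}{p_{j,c}}.
\]
This length is positive whenever it can happen that nobody recognizes an item.

We now supply the examples that show that fewer coders do not suffice.

\begin{proposition}\label{prop:sharp}
Let $m\ge3$ and $2\le m^*\le m$. In each of the following cases, some model with $m^*$ active categories is equivalent to a model with a different reliability parameter:
\begin{enumerate}
\item $R=2$;
\item $R=3$, and $m^*=2$ or $m\le4$.
\end{enumerate}
\end{proposition}

\begin{Proof}
Let $C=\N_m$. For part~1 let both coders guess from the uniform distribution $\pi$. Put $\mu(\{1\},c)=1/(2m)$ for all $c$ and $\mu(\{2\},c)=1/(2m^*)$ for $c\le m^*$, and let all other entries be zero. Then $C^*=\N_{m^*}$ and $\beta=0$. Moreover $e=\pi\otimes q$, where $q$ is the average of $\pi$ and the uniform distribution on $\N_{m^*}$. For small $\varepsilon>0$ the same $e$ arises if all items have category $1$, the coders recognize them independently with probability $\varepsilon$, and the guessing distributions are $(\pi-\varepsilon\delta_1)/(1-\varepsilon)$ and $(q-\varepsilon\delta_1)/(1-\varepsilon)$. This model has $\beta'=\varepsilon$.

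For part~2 let $\varepsilon>0$ be small and rational, and put
\[
\lambda=1+\varepsilon,\qquad w=(2,1,1,\dots,1),\qquad w'=(2\lambda,\lambda,1,\dots,1).
\]
Let $\pi$ and $\pi'$ be the probability vectors proportional to $w$ and $w'$. All coders guess from $\pi$ in the first model and from $\pi'$ in the second. Define probability vectors $q_c$, for $c\le m^*$, by
\begin{align*}
q_1&\propto w+2\varepsilon\delta_1=w'-\varepsilon\delta_2,\\
q_2&\propto w+\varepsilon\delta_2=w'-2\varepsilon\delta_1,\\
q_3&\propto\lambda w+\lambda\varepsilon\delta_3=w'+(\lambda^2-1)\delta_3&&\text{if }m=3,\\
q_3&\propto\lambda w-\varepsilon\delta_3=w'+\varepsilon\delta_4&&\text{if }m=4,\\
q_4&\propto\lambda w-\varepsilon\delta_4=w'+\varepsilon\delta_3&&\text{if }m=4.
\end{align*}
In each case
\[
q_c=(1-\xi_c)\pi+\xi_c\delta_c=(1-\xi_c')\pi'+\xi_c'\delta_{\phi(c)},
\]
where $\phi$ is injective and $\xi_c,\xi_c'$ are nonzero, possibly negative, and of order $O(\varepsilon)$. Also $\xi_1=-2\xi_1'$. We can therefore choose positive rationals $\alpha_1,\dots,\alpha_{m^*}$ with sum $\frac12$, and $\alpha_1$ close to $\frac12$, such that
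\begin{equation}\label{eq:differ}
\sum_c\alpha_c\xi_c^2\ne\sum_c\alpha_c\xi_c'^2.
\end{equation}
Put $\alpha_c=\xi_c=0$ for $c>m^*$ and define
\[
\mu(S,c)=\alpha_c\,\xi_c^{\#S}(1-\xi_c)^{3-\#S}+
\begin{cases}
-\alpha_c/2&\text{if }\#S=0,\\
\pi_c/12&\text{if }\#S=1,\\
0&\text{if }\#S=2,\\
1/(2m)&\text{if }\#S=3.
\end{cases}
\]
The entries sum to one. For small $\varepsilon$ they are nonnegative, whatever the choice of the $\alpha_c$, and $C^*=\N_{m^*}$. In \eqref{eq:e} the added terms for $\#S=0$ contribute $-\frac14\pi^{\otimes3}$, and those for $\#S=1$ contribute $\frac14\pi^{\otimes3}$. Hence
\[
e=\sum_{c\le m^*}\alpha_c\,q_c^{\otimes3}+\frac1{2m}\sum_{c\in C}\delta_c^{\otimes3},\qquad \beta^2=\frac12+\sum_{c\le m^*}\alpha_c\xi_c^2.
\]
Define $\mu'$ in the same way from $\pi'$, attaching $\alpha_c$ and $\xi_c'$ to the category $\phi(c)$. Then $e'=e$, and $\beta'\ne\beta$ by \eqref{eq:differ}.
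\end{Proof}

These lower bounds concern the worst case. A particular model may be determined by fewer coders.

\section{Estimation Errors}
\label{sec:errors}

An experiment yields the relative frequencies
\[
\hat e(x)=\frac1N\,\#\{k\in\N_N:\ (X_{1,k},\dots,X_{R,k})=x\}
\]
in place of $e$. Following \cite{Schuster2012}, we fit the model to them by least squares. Uniqueness alone gives no rate of convergence, so we show that $\vec p$ and $\beta$ are Lipschitz functions of $e$.

Fix $\eta>0$. Assume either $R\ge4$ and $m\ge3$, and put $n=2$; or $R=3$ and $m\ge5$, and put $n=3$. Let $\Theta_\eta$ be the set of models in which all $p_{i,c}\ge\eta$ and at least $n$ categories $c$ satisfy $\mu(\N_R\setminus\{i\},c)\ge\eta$ for all $i$. This set is compact. Every model satisfying (I) or (II) lies in some $\Theta_\eta$. Let $(\hat\mu,\hat{\vec p})$ be a measurably chosen model in $\Theta_\eta$ whose frequencies \eqref{eq:e} are closest to $\hat e$ in the Euclidean norm $\|\cdot\|$, and let $\hat\beta$ be its reliability parameter.

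\begin{proposition}\label{prop:rate}
There is $K=K(R,m,\eta)$ such that any two models in $\Theta_\eta$ satisfy
\begin{equation}\label{eq:lip}
|\beta-\beta'|+\|\vec p-\vec p'\|\le K\,\|e-e'\|.
\end{equation}
If the model of the $N$ rated items lies in $\Theta_\eta$, then
\[
\E\Bigl[\bigl(|\hat\beta-\beta|+\|\hat{\vec p}-\vec p\|\bigr)^2\Bigr]\le\frac{4K^2}{N}.
\]
\end{proposition}

\begin{Proof}
On $\Theta_\eta$ we have $\beta^2\ge\eta$, and \eqref{eq:formula} expresses $\beta^2$ as a Lipschitz function of $(\vec p,e)$. For \eqref{eq:lip} it therefore suffices to bound $\|\vec p-\vec p'\|$.

Let $R=3$. In the proof under (II), use three categories that satisfy the bound defining $\Theta_\eta$. By \eqref{eq:psi} we have $|\psi|\le\eta^{-1}$, so $|G|\le\eta^{-3}$. Then \eqref{eq:G} gives
\[
\bigl|r_{1,x}^{-1}-r_{1,y}^{-1}\bigr|\le\eta^{-4}\|e-e'\|_1\quad\text{for all }x.
\]
Since $\sum_xp'_{1,x}r_{1,x}^{-1}=1$, it follows that $|p_{1,x}-p'_{1,x}|\le|r_{1,x}^{-1}-1|\le2\eta^{-4}\|e-e'\|_1$. The same holds for the other coders.

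Let $R\ge4$. Restriction to four coders preserves the defining bounds of $\Theta_\eta$ and does not increase $\|e-e'\|_1$, so we may assume $R=4$. If the bound fails, there is a sequence of pairs of models in $\Theta_\eta$ with
\[
d:=\max_{i,c}|r_{i,c}-1|>0,\qquad \|e-e'\|/d\to0.
\]
Pass to a subsequence along which both models converge and $(r_{i,c}-1)/d\to\rho_{i,c}$ for all $i,c$. Since $d\le1/\eta$, the two limit models are equivalent. Theorem~\ref{thm:main} then gives $d\to0$. In the limit we have
\begin{equation}\label{eq:rho}
\max_{i,c}|\rho_{i,c}|=1,\qquad\sum_cp_{i,c}\,\rho_{i,c}=0\quad\text{for all }i.
\end{equation}
Since $|F|\le\eta^{-4}$, the two expressions in \eqref{eq:F} differ by $o(d)$. Dividing by $d$ and passing to the limit gives
\[
(\rho_{s,b}-\rho_{s,c})\,A=(\rho_{i,c}-\rho_{i,a})\,A'
\]
for all distinct $a,b,c$ and all orderings of the coders. The second terms in \eqref{eq:A} and \eqref{eq:Aprime} vanish in the limit. So $A'\ge0$ always, and $A>0$ whenever $a$ is active in the first limit model.

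Let $a,b$ be distinct active categories of that model and $c$ any third category. Put $u_i=\rho_{i,a}-\rho_{i,c}$ and $v_i=\rho_{i,b}-\rho_{i,c}$. The triples $(a,b,c)$ and $(a,c,b)$ give $v_s\preceq-u_i$ and $v_s\preceq u_i-v_i$ for all $s\ne i$. Hence $v_s\preceq-v_i$, and $v=0$ by \eqref{eq:odd}. By symmetry $u=0$. So $\rho_{i,c}$ does not depend on $c$, which contradicts \eqref{eq:rho}. This proves \eqref{eq:lip}.

Finally, $\hat e$ has mean $e$ and is the average of $N$ independent random unit vectors. Thus $\E\|\hat e-e\|^2\le1/N$. The fitted frequencies are at least as close to $\hat e$ as $e$ is, so they lie within $2\|\hat e-e\|$ of $e$. Applying \eqref{eq:lip} finishes the proof.
\end{Proof}

The constant does not depend on how many different levels of difficulty occur among the items. For $R\ge4$ it comes from a compactness argument, and we have no explicit bound for it.

\end{document}
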